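# Generic identification of a lossy electricity spot market from the residual demand of one generator

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 91B26, 14P10.

*Key words and phrases.* Electricity spot market, transmission losses, residual demand, identifiability, network reduction.

**Abstract**

We study an ISO-regulated spot market with quadratic bids and quadratic transmission losses on a connected network with $N$ nodes and $m$ lines. Throughout, every node carries an active generator and no line is congested. For almost all data, we show that an arbitrarily short piece of one generator's residual demand curve determines the graph, the loss coefficients and each rival's bid supply net of local demand. Uniqueness holds among all markets with at most as many parameters, and among generic markets of any size. No market with fewer nodes reproduces the curve. Among markets with at most as many parameters, the exact outcomes of $2N+m$ generic bids already suffice, whereas $2N+m-2$ do not.

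## 1 Introduction

This paper is about what a generator can learn of an electricity spot market by varying its own bid and recording how much it is asked to produce. We work with the model of Henrion, Outrata and Surowiec [7]. Generators submit quadratic cost functions, and an independent system operator (ISO) dispatches them over a network with quadratic losses, as in [4].

Without losses and congestion, the network can be replaced by a single balance constraint ([7], Section 5). If all generators are active, each of them then faces a linear residual demand, which reveals just two numbers. It is noted in [7] that this reduction fails when there are losses. We ask how much of it survives. Could at least some nodes or lines be eliminated without a given generator noticing?

For generic data, with all generators active and no congestion, nothing can be saved. Every such market with the same residual demand has at least as many nodes, and at least as many nodes and lines together. If both counts agree, it is the same market (Theorem 5.1). Here we disregard the labels of the nodes and one unavoidable ambiguity: a rival's linear bid coefficient and its local demand enter only through one linear combination. Thus the equilibrium constraint of a single leader encodes the whole lower level of the game.

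Earlier identification results for electricity markets observe prices throughout the grid. In this way the grid Laplacian is estimated in [9], and transmission constraints are recovered by inverse optimization in [1]. For linear network equations, measurements at some of the nodes determine only a Kron reduction, from which radial networks can be recovered under further assumptions [15]. Kron reduction extends to certain nonlinear networks if new edge laws are admitted [11], while exact incompressibility has recently been established for certain power-law networks with three terminals [5]. That nonlinearity can help identification was shown in [13], for a known directed acyclic graph with all nodes excited. In our setting the graph is unknown and may contain cycles, and one scalar is varied and one scalar observed, both at the same node.

The proof rests on the fact that the residual demand is an algebraic function of the price. Its complex continuation has, for every connected set of nodes containing the observer, a branch at infinity whose slope is that of the *lossless* market on this set. The next term of the branch detects the losses. Reading a network from the complex singularities of its response is an idea used by Fefferman [6] for neural nets. Our comparison of parameter derivatives is in the spirit of the tangent space arguments of [3].

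Section 2 collects the algebraic tools, and Section 3 rewrites the dispatch in terms of prices. The branches at infinity are analyzed in Section 4. Section 5 contains the identification theorems and examples which show the role of the assumptions.

## 2 Concepts and tools from Algebra

Let $\mathbb P$ be the field of Puiseux series at $p=\infty$. Its elements are formal sums $f=\sum_r c_rp^r$ with complex coefficients, whose rational exponents are bounded above and have a common denominator. This field is algebraically closed ([14], Ch. IV).

We write $\deg f$ for the largest exponent of $f$, with $\deg 0=-\infty$. The notations $f=O(p^r)$ and $f=o(p^r)$ mean $\deg f\le r$ and $\deg f<r$, respectively. The termwise derivative satisfies $\deg f'\le\deg f-1$, with equality if $\deg f>0$.

We use the following facts about fields of characteristic zero ([10], Chs. V and VIII).

**(A1)** An embedding into an algebraically closed field extends to every algebraic extension. A derivation extends uniquely to every algebraic extension.

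**(A2)** Let $K$ be a subfield of $\mathbb C$. A derivation of $\mathbb C$ vanishing on $K$ can be given arbitrary values on a family which is algebraically independent over $K$. In particular, $z$ is algebraic over $K$ if and only if all these derivations vanish at $z$.

**(A3)** If $n$ rational functions of $n$ variables over $K$ have a Jacobian determinant which is not identically zero, then they are algebraically independent over $K$.

For a subfield $K$ of $\mathbb R$, call a real set *definable over $K$* if it is described by polynomial equations and inequalities over $K$, logical connectives and quantifiers. By the Tarski–Seidenberg theorem [2], the quantifiers can be eliminated. Since polynomials keep their sign near points where they do not vanish, this gives:

**(A4)** If a set definable over $K$ contains a point whose coordinates are algebraically independent over $K$, then it contains a neighborhood of this point.

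In particular, a real number definable over $K$ is algebraic over $K$. Also, a definable analytic function on an interval is algebraic over $\mathbb R(p)$, cf. [2], Ch. 8.

## 3 The Spot Market as Seen by One Generator

Let $G$ be a simple connected graph with nodes $0,\dots,n$ and $m$ arbitrarily oriented lines, where $N=n+1\ge2$. Its incidence matrix $B$ has entry $1$ where a line enters a node and $-1$ where it leaves. Line $e$ has loss coefficient $\rho_e>0$ and capacity $\hat y_e$. Node $k$ has demand $d_k$ and a generator bidding $\alpha_k,\beta_k>0$. The ISO solves

$$
\min_{q,y}\Big\{\sum_{k=0}^n(\alpha_kq_k+\beta_kq_k^2)\ \Big|\ q+By\ge d+L(y),\ q\ge0,\ -\hat y\le y\le\hat y\Big\},\tag{1}
$$

where $L_k(y)=\frac12\sum_e|b_{ke}|\rho_ey_e^2$.

Generator $0$ is the observer, and the other bids are fixed. We call its bid $(\alpha_0,\beta_0)$ *interior* if (1) has a solution with $q>0$ and $-\hat y<y<\hat y$. This is condition (20) of [7] with $l=N$.

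For a line $e$ joining $j$ and $k$ put $w_{jk}=w_{kj}=2/\rho_e$, and let $w_{jk}=0$ if there is no such line. Define

$$
s_k=\frac1{2\beta_k},\qquad a_k=d_k+s_k\alpha_k-\frac14\sum_jw_{jk}\quad(k\ge1),\qquad a_0=d_0-\frac14\sum_jw_{j0}.
$$

The vector $\theta=(w,s,a)$, with one entry of $w$ per line, has $2N+m-1$ components. Knowing $\theta$ amounts to knowing $\rho$, $d_0$ and the net supply function $\lambda\mapsto s_k(\lambda-\alpha_k)-d_k$ of each rival. For fixed $\alpha$, the map $(\rho,\beta_1,\dots,\beta_n,d)\mapsto\theta$ is a diffeomorphism.

By a *market* we mean a pair $(G,\theta)$ with $w,s>0$. Two markets are *isomorphic* if they differ by a renumbering of the nodes $1,\dots,n$. A market is *generic* if the components of $\theta$ are algebraically independent over $\mathbb Q$. This holds for Lebesgue almost all data.

For a price vector $\lambda=(\lambda_0,\dots,\lambda_n)$ set

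$$
x_{kj}=\frac{\lambda_j}{\lambda_j+\lambda_k},\qquad h_{jk}=\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k},
$$

$$
\Psi(\lambda;\theta)=\sum_{k\ge0}a_k\lambda_k+\sum_{\text{lines }jk}w_{jk}h_{jk}-\frac12\sum_{k\ge1}s_k\lambda_k^2 .
$$

Since $\partial_kh_{jk}=x_{kj}^2$, the conditions $\lambda_0=p$ and $\partial_k\Psi=0$ for $k\ge1$ read

$$
\lambda_0=p,\qquad s_k\lambda_k=a_k+\sum_jw_{jk}x_{kj}^2\quad(k=1,\dots,n).\tag{2}
$$

Eliminating the flows in favor of the prices is standard for this loss model, cf. [4], [8]. We need the following form.

**Lemma 3.1.**

1. *System (2) has at most one positive solution $\lambda(p;\theta)$. This solution exists on an open set of pairs $(p,\theta)$, where it is analytic and definable over $\mathbb Q$. The same is then true of the residual demand*
$$R(p;\theta):=\partial_0\Psi(\lambda(p;\theta);\theta)=a_0+\sum_jw_{j0}x_{0j}^2.\tag{3}$$
2. *For an interior bid, the price $p=\alpha_0+2\beta_0q_0$ satisfies $q_0=R(p;\theta)$, and $\lambda(p;\theta)$ is the vector of nodal prices.*
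3. *In the situation of 2., let $(p',\theta')$ be close to $(p,\theta)$. Then the bid $(p'-2\beta_0R(p';\theta'),\beta_0)$ is interior for the data $\theta'$ and yields $q_0=R(p';\theta')$.*

*Proof.* On the positive orthant,

$$
\xi^T\nabla^2\Psi\,\xi=-\sum_{k\ge1}s_k\xi_k^2-2\sum_{\text{lines }jk}w_{jk}\frac{(\lambda_j\xi_k-\lambda_k\xi_j)^2}{(\lambda_j+\lambda_k)^3}.\tag{4}
$$

Hence $\Psi$ is strongly concave in $(\lambda_1,\dots,\lambda_n)$, and 1. follows from the implicit function theorem.

At a feasible point with $q>0$ and $-\hat y<y<\hat y$, the active gradients of the convex problem (1) are linearly independent. Thus the KKT conditions characterize optimality. They give the multipliers $\lambda_k=\alpha_k+2\beta_kq_k>0$, so all balance constraints are equalities. For a line $e$ from $j$ to $k$ they give

$$\rho_ey_e=\frac{\lambda_k-\lambda_j}{\lambda_j+\lambda_k}.$$

This line therefore contributes $\frac12\rho_ey_e^2-y_e=w_{jk}(x_{kj}^2-\frac14)$ to $q_k$, and symmetrically to $q_j$. Consequently,

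$$q_k=d_k+\sum_jw_{jk}\big(x_{kj}^2-\tfrac14\big).$$

Inserting $q_k=s_k(\lambda_k-\alpha_k)$ for $k\ge1$ proves 2. Reading these formulas backwards produces a KKT point from $\lambda(p';\theta')$. The strict inequalities persist by continuity, which proves 3. $\square$

By varying $\alpha_0$, the observer thus traces out a piece of the graph of $R$. We call two markets $(G,\theta)$ and $(\tilde G,\tilde\theta)$ *equivalent* if $R$ and $\tilde R$ are defined and equal on a nonempty open interval $I$. A tilde always refers to the second market.

The price functions on $I$ are algebraic over $\mathbb C(p)$. We regard them as elements of one algebraic closure $\mathbb L$ of $\mathbb C(p)$.

**Lemma 3.2.** *For equivalent markets there is a constant $c$ such that*

$$
\sum_{k\ge1}s_k\lambda_k^2=\sum_{j\ge1}\tilde s_j\tilde\lambda_j^2+2c\tag{5}
$$

*and, for every derivation $D$ of $\mathbb C$,*

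$$
\Psi(\lambda;D\theta)=\tilde\Psi(\tilde\lambda;D\tilde\theta)+Dc.\tag{6}
$$

*Proof.* By (2) and (3), the derivative of $p\mapsto\Psi(\lambda(p);\theta)$ is $R$. Hence, for some constant $c$,

$$\Psi(\lambda;\theta)=\tilde\Psi(\tilde\lambda;\tilde\theta)+c.\tag{7}$$

The first two sums in $\Psi$ are homogeneous of degree one. Euler's identity therefore gives $\Psi(\lambda;\theta)=pR+\frac12\sum s_k\lambda_k^2$, and (5) follows.

Extend $D$ to $\mathbb L$ with $Dp=0$ and apply it to (7). As $\Psi$ is linear in $\theta$, the left side becomes

$$\Psi(\lambda;D\theta)+\sum_k\partial_k\Psi(\lambda;\theta)\,D\lambda_k .$$

The sum vanishes by (2) and $D\lambda_0=0$. The same holds on the right side, which proves (6). $\square$

## 4 Structural Properties of the Prices at Infinity

A *formal solution* is a vector $\lambda\in\mathbb P^N$ which satisfies (2), with $\lambda_j+\lambda_k\neq0$ on every line. A *branch* is an embedding $\mathbb L\to\mathbb P$ fixing $\mathbb C(p)$. A branch turns the price functions of both markets into formal solutions and preserves (5) and (6). We use the same letter for a function and for its image on a branch.

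The first result needs no genericity. This will allow the second market to be arbitrary.

**Proposition 4.1.** *In a formal solution of any market, each $\lambda_k$ is either $O(1)$ or $\pm p+o(p)$.*

*Proof.* Call a line $jk$ *singular* if $\deg x_{kj}>0$. This is symmetric in $j$ and $k$, because $x_{kj}+x_{jk}=1$. On a singular line,

$$\lambda_k/\lambda_j=1/x_{kj}-1=-1+o(1).$$

Let $W$ be a connected component of the graph consisting of all nodes and the singular lines. If $0\in W$, then $\lambda_k=\pm p+o(p)$ on $W$.

Suppose that $0\notin W$ and that $\kappa:=\deg\lambda_r>0$ for some $r\in W$. For $k\in W$ put $\nu_k=\lambda_k/\lambda_r$, so that $\nu_k=\pm1+o(1)$. Let $H$ be the sum of the functions $w_{jk}h_{jk}$ over the singular lines in $W$. Its partial derivatives are homogeneous of degree zero, and the nonsingular lines contribute $O(1)$ to (2). Hence

$$g_k:=\partial_kH(\nu)=\partial_kH(\lambda)=s_k\lambda_k+O(1)\qquad(k\in W).$$

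By Euler's identity,

$$H(\nu)=\sum_{k\in W}g_k\nu_k=\lambda_r\sum_{k\in W}s_k+o(p^\kappa).$$

Since $s>0$, the series $H(\nu)$ has degree $\kappa$, and its derivative has degree $\kappa-1$. On the other hand, this derivative equals $\sum_kg_k\nu_k'$, where $\deg g_k\le\kappa$ and $\deg\nu_k'<-1$. This is a contradiction. $\square$

For generic data we can prescribe which alternative occurs. Let $\varepsilon\in\{0,1,-1\}^N$ with $\varepsilon_0=1$, and put

$$U=\{k\mid\varepsilon_k\ne0\},\qquad F=\{\text{lines }jk\mid\varepsilon_j\varepsilon_k=-1\}.$$

We call $\varepsilon$ *admissible* if the graph $(U,F)$ is connected.

**Proposition 4.2.** *Let $(G,\theta)$ be generic. Then the price functions $\lambda_0,\dots,\lambda_n$ are algebraically independent over $\mathbb Q(w,s)$. Moreover, for every admissible $\varepsilon$ there is a branch on which*

$$\lambda=\varepsilon p+\phi p^{1/2}+O(1),\tag{8}$$

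$$h_{jk}=-\frac{p^{3/2}}{\phi_j+\phi_k}+O(p)\quad(jk\in F),\qquad h_{jk}=O(p)\quad\text{on all other lines}.\tag{9}$$

*The numbers $\phi_k$, $k\in U\setminus\{0\}$, are algebraically independent over $\mathbb Q(s)$, and the other components of $\phi$ vanish.*

*Proof.* We first construct a formal solution with these properties. Put $t=p^{-1/2}$ and $z_0=0$, and substitute

$$\lambda_k=\varepsilon_kt^{-2}+z_kt^{-1}\quad(k\in U),\qquad\lambda_k=z_k\quad(k\notin U).$$

For $jk\in F$ we get $tx_{kj}=(\varepsilon_j+tz_j)/(z_j+z_k)$. On every other line, $x_{kj}$ is regular at $t=0$. Multiply the equations (2) with $k\in U\setminus\{0\}$ by $t^2$. The resulting system is regular at $t=0$, where it becomes

$$
\varepsilon_ks_k=\sum_{j:\,jk\in F}\frac{w_{jk}}{(z_j+z_k)^2}\qquad(k\in U\setminus\{0\}),\tag{10}
$$

$$
a_k=s_kz_k-\sum_{j\in U}w_{jk}-\sum_{j\notin U}\frac{w_{jk}z_j^2}{(z_j+z_k)^2}\qquad(k\notin U).\tag{11}
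$$

Let $K_1$ be the field generated by the components of $\theta$ which do not appear on the left. The $n$ left sides are algebraically independent over $K_1$. The right sides are rational functions of $z_1,\dots,z_n$ over $K_1$, and their Jacobian is block diagonal. At positive $z_1,\dots,z_n$, the first block has the quadratic form

$$-2\sum_{jk\in F}w_{jk}\frac{(\xi_j+\xi_k)^2}{(z_j+z_k)^3},\qquad\xi_0=0,$$

which is negative definite because $(U,F)$ is connected. The second block is positive definite, as in (4).

By (A3), the right sides are algebraically independent over $K_1$. Sending them to the left sides defines a field embedding, which extends by (A1) to an embedding $K_1(z)\to\mathbb C$. The image $z^*$ of $z$ solves (10) and (11). Neither a denominator nor the Jacobian determinant vanishes at $z^*$, since an embedding is injective.

The implicit function theorem now gives a power series solution $z(t)$ with $z(0)=z^*$, and hence a formal solution $\hat\lambda$. It satisfies (8) with $\phi_k=z_k^*$ on $U\setminus\{0\}$. It also satisfies (9), because $h_{jk}=\lambda_kx_{kj}$.

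Choose a spanning tree of $(U,F)$. Working from its leaves towards node $0$, equations (10) express its weights rationally through $s$, the $\phi_k$ with $k\in U\setminus\{0\}$, and the weights of the lines outside the tree. These $n+m$ numbers thus generate a field containing the $n+m$ independent numbers $(s,w)$. So they are themselves algebraically independent, which proves the assertion on $\phi$.

It remains to obtain such a solution from a branch. Let $Z$ be a transcendence basis of $\mathbb C$ over $\mathbb Q(\theta)$, and put $K_2=\mathbb Q(w,s,a_0,Z,p)$. The numbers $a_1,\dots,a_n$ are algebraically independent over $K_2$. By (2), they are rational functions of $\lambda_1,\dots,\lambda_n$ over $K_2$, and they are the same rational functions of $\hat\lambda_1,\dots,\hat\lambda_n$. Hence each of these two families is algebraically independent over $K_2$. In particular, the first assertion of the proposition holds.

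It also follows that $\lambda\mapsto\hat\lambda$ defines an embedding $K_2(\lambda)\to\mathbb P$ fixing $\theta$, $Z$ and $p$. Extend it to $\mathbb L$ by (A1). As $\mathbb C$ is the algebraic closure of $\mathbb Q(\theta,Z)$, the extension restricts to an automorphism $\tau$ of $\mathbb C$. Applying $\tau^{-1}$ to all coefficients of the image series yields a branch. Since $\tau$ fixes $\theta$, the properties established for $\hat\lambda$ are preserved. $\square$

**Remark 4.1.** Multiply (10) by $\varepsilon_k$, sum over $k$ and use (3). This shows that on the branch just constructed

$$R=-\Big(\sum_{k\in U\setminus\{0\}}s_k\Big)p+O(p^{1/2}).$$

The leading coefficient is the slope of the residual demand in the lossless market on $U$.

From now on, number the nodes so that each $r\ge1$ has a neighbor $\pi(r)<r$. Put $\sigma_0=1$ and $\sigma_r=-\sigma_{\pi(r)}$. Then the vectors

$$\varepsilon^r=(\sigma_0,\dots,\sigma_r,0,\dots,0)\qquad(r=0,\dots,n)$$

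are admissible and form a basis of $\mathbb Q^N$.

**Corollary 4.1.** *Let $(G,\theta)$ be generic.*

1. *The functions $1,\lambda_0,\dots,\lambda_n$ are linearly independent over $\mathbb C$.*
2. *Let $u,v$ be complex vectors such that $\sum_{\text{lines }jk}u_{jk}h_{jk}+\sum_{k\ge1}v_k\lambda_k^2$ is $O(p)$ on every branch. Then $u=0$ and $v=0$.*

*Proof.* If $b^T\lambda$ is constant, then $b^T\varepsilon^r=0$ for all $r$ by (8). This proves 1.

In 2., the coefficient of $p^2$ on the branch of $\varepsilon^r$ is $v_1+\dots+v_r$, so $v=0$. By (9), every admissible $\varepsilon$ now gives

$$\sum_{jk\in F}\frac{u_{jk}}{\phi_j+\phi_k}=0.\tag{12}$$

Consider a line $jk$, where $j$ has distance $r$ from node $0$ and $k$ has distance at least $r$. We prove $u_{jk}=0$ by induction on $r$. Take a shortest path from $0$ to $j$ and append $k$. Let $\varepsilon$ alternate in sign along this path and vanish elsewhere. The only possible chord joins $k$ to the predecessor of $j$, and these two nodes have the same sign. Hence $F$ consists exactly of the lines of the path. All of them except $jk$ have coefficient zero by the induction hypothesis, so (12) gives $u_{jk}=0$. $\square$

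## 5 Identification of the Spot Market

### 5.1 Identification from the residual demand curve

We can now compare a generic market with an arbitrary one.

**Theorem 5.1.** *Let $(G,\theta)$ be generic, and let $(\tilde G,\tilde\theta)$ be any equivalent market. Then*

$$\tilde N\ge N\qquad\text{and}\qquad\tilde N+\tilde m\ge N+m.$$

*If equality holds in both, then the two markets are isomorphic.*

*Proof.* **Step 1: the first inequality.** On the branch of $\varepsilon^r$, Proposition 4.1 gives $\tilde\lambda=\tilde\varepsilon^rp+o(p)$ for some $\tilde\varepsilon^r\in\{0,\pm1\}^{\tilde N}$. Comparing the coefficients of $p^2$ in (5) yields

$$s_1+\dots+s_r=\sum_{j\ge1}\tilde s_j(\tilde\varepsilon_j^r)^2\qquad(r=1,\dots,n).$$

The rational span of the $\tilde s_j$ therefore contains the $n$ rationally independent numbers $s_k$. Hence $\tilde n\ge n$. If $\tilde n=n$, the two spans coincide. In that case the $\tilde s_j$ belong to $\mathbb Q(s)$ and are linearly independent over $\mathbb Q$.

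**Step 2: the second inequality.** Let $D$ be a derivation of $\mathbb C$ with $D\tilde w=0$ and $D\tilde s=0$. By (6),

$$
\sum_{\text{lines }jk}(Dw_{jk})h_{jk}-\frac12\sum_{k\ge1}(Ds_k)\lambda_k^2=\sum_j(D\tilde a_j)\tilde\lambda_j-\sum_k(Da_k)\lambda_k+Dc.
$$

The right side is $O(p)$ on every branch by Proposition 4.1. Corollary 4.1 gives $Dw=0$ and $Ds=0$. By (A2), the $m+n$ independent numbers $(w,s)$ are algebraic over $\mathbb Q(\tilde w,\tilde s)$. Thus $\tilde m+\tilde n\ge m+n$.

For the rest of the proof, assume $\tilde n=n$ and $\tilde m=m$. Comparing transcendence degrees shows that $\mathbb Q(w,s)$ and $\mathbb Q(\tilde w,\tilde s)$ have the same algebraic closure $K$ in $\mathbb C$. For derivations vanishing on $K$, identity (6) becomes

$$\sum_k(Da_k)\lambda_k=\sum_j(D\tilde a_j)\tilde\lambda_j+Dc.\tag{13}$$

**Step 3: the prices are affinely related.** By (A2), the vector $Da$ in (13) can be chosen arbitrarily. Hence the span of $1,\tilde\lambda_0,\dots,\tilde\lambda_n$ contains $1,\lambda_0,\dots,\lambda_n$. By Corollary 4.1, both families are bases of this span. Therefore

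$$\tilde\lambda=T\lambda+\mu$$

with an invertible complex matrix $T$ and a constant vector $\mu$. Comparing the coefficients of $p$ gives $T\varepsilon^r=\tilde\varepsilon^r$ for all $r$. So $T$ has rational entries.

**Step 4: the prices agree.** Put $S=\operatorname{diag}(0,s_1,\dots,s_n)$, define $\tilde S$ likewise, and let

$$Q=T^T\tilde ST-S.$$

This matrix is symmetric, and its entries lie in $\mathbb Q(s)$ by Steps 1 and 3. By (5),

$$\lambda^TQ\lambda+2\mu^T\tilde ST\lambda\quad\text{is constant}.\tag{14}$$

On the branch of $\varepsilon^r$, the coefficients of $p^2$ and $p^{3/2}$ in (14) give

$$(\varepsilon^r)^TQ\varepsilon^r=0,\qquad\phi^TQ\varepsilon^r=0.$$

Since $\phi_1,\dots,\phi_r$ are algebraically independent over $\mathbb Q(s)$, the second equation implies $(Q\varepsilon^r)_k=0$ for $1\le k\le r$. The first then implies the same for $k=0$. For $k<r$ we obtain

$$\sigma_rQ_{kr}=(Q\varepsilon^r)_k-(Q\varepsilon^{r-1})_k=0.$$

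So $Q$ is diagonal, and $Q\varepsilon^n=0$ shows that $Q=0$.

Now (14) and Corollary 4.1 give $\tilde S\mu=0$. Because $\tilde\lambda_0=\lambda_0$, we also have $\mu_0=0$, and row $0$ of $T$ is $(1,0,\dots,0)$. In particular, $\mu=0$.

The off-diagonal entries of $Q=0$ read

$$\sum_{j\ge1}\tilde s_jT_{jk}T_{jl}=0\qquad(k\ne l).$$

The $\tilde s_j$ are rationally independent and $T$ is rational, so every product $T_{jk}T_{jl}$ vanishes. The invertible matrix $T$ thus has exactly one nonzero entry in each row and each column. These entries are $\pm1$, since $T\varepsilon^n\in\{0,\pm1\}^N$. They equal $1$, since all prices are positive on $I$. After renumbering the nodes of $\tilde G$, we have $\tilde\lambda=\lambda$ and $\tilde s=s$.

**Step 5: the lines agree.** By (13) and Corollary 4.1, every derivation vanishing on $K$ vanishes at $\tilde a_k-a_k$. Hence $\tilde a_k-a_k\in K$. Subtracting the equations (2) of the two markets, and the equations (3) for $k=0$, gives

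$$\sum_{j\ne k}(w_{jk}-\tilde w_{jk})\frac{\lambda_j^2}{(\lambda_j+\lambda_k)^2}=\tilde a_k-a_k\qquad(k=0,\dots,n).$$

All coefficients lie in $K$, and $\lambda_0,\dots,\lambda_n$ are algebraically independent over $K$ by Proposition 4.2. These are therefore identities of rational functions in $N$ independent variables. Only the $j$th term can have a pole along $\lambda_j+\lambda_k=0$. It follows that $\tilde w_{jk}=w_{jk}$ for all pairs of nodes, so $\tilde G=G$, and finally $\tilde a=a$. $\square$

**Corollary 5.1.**

1. *Two equivalent generic markets are isomorphic, whatever their sizes.*
2. *A market with $2\tilde N+\tilde m\le2N+m$ which is equivalent to a generic market $(G,\theta)$ is isomorphic to it.*
3. *For every $G$ there is a nonzero polynomial $P_G$ such that the conclusions of Theorem 5.1 hold whenever $P_G(\theta)\ne0$.*

*Proof.* For 1., apply the theorem in both directions. For 2., add its two inequalities.

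A violation of the theorem requires $\tilde N<N$ or $\tilde N+\tilde m\le N+m$, which leaves finitely many graphs $\tilde G$. Hence the set of those $\theta$ for which a violation occurs is definable over $\mathbb Q$. Let $P_G$ be the product of the nonzero polynomials in a quantifier-free description of this set. If the set contained a point with $P_G\neq0$, it would contain a neighborhood of that point, and thus a generic point. This contradicts the theorem. $\square$

### 5.2 Identification from finitely many bids

A dimension count, of the kind used by Sontag [12] for differential equations, reduces the curve to finitely many observations. The resulting number of bids is optimal to within one.

**Theorem 5.2.** *Fix $\beta_0>0$. Let $(\alpha_0^i,\beta_0)$, $i=1,\dots,M$, be interior bids in the market $(G,\theta)$, with dispatched quantities $q_0^i$. Assume that the components of $\theta$ together with $\alpha_0^1,\dots,\alpha_0^M$ are algebraically independent over $\mathbb Q(\beta_0)$.*

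1. *Let $M\ge2N+m$. Every market with $2\tilde N+\tilde m\le2N+m$, in which these bids are interior and yield the same quantities, is isomorphic to $(G,\theta)$.*
2. *Let $M\le2N+m-2$. Then these bids are interior and yield the same quantities in a continuum of pairwise nonisomorphic markets on $G$.*

*Proof.* Put $p_i=\alpha_0^i+2\beta_0q_0^i$. By Lemma 3.1, the number $\alpha_0^i=p_i-2\beta_0R(p_i;\theta)$ is algebraic over $\mathbb Q(\beta_0,\theta,p_i)$.

In 1., the vector $\tilde\theta$ has at most $M-1$ components. Hence $K_3=\mathbb Q(\beta_0,\theta,\tilde\theta)$ has transcendence degree at most $M-1$ over $\mathbb Q(\beta_0,\theta)$. So some $\alpha_0^i$, and with it $p_i$, is transcendental over $K_3$. The set of prices at which $R$ and $\tilde R$ are defined and equal is definable over $K_3$ and contains $p_i$. By (A4) it contains an interval, and Corollary 5.1 applies.

In 2., the first paragraph shows that $\theta,p_1,\dots,p_M$ are algebraically independent. By (A4), the Jacobian of

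$$\theta'\mapsto\big(R(p_1;\theta'),\dots,R(p_M;\theta')\big)$$

has constant rank near $\theta$. The level set through $\theta$ is therefore locally a manifold of dimension at least $2N+m-1-M\ge1$. By Lemma 3.1, its points near $\theta$ yield the same quantities for the same bids. Each isomorphism class contains only finitely many of these points. $\square$

**Remark 5.1.** The independence assumption holds for almost all data and bids. The observer need not know $N$ or $m$: after at least $2N+m$ such bids, the true market is the unique minimizer of $2\tilde N+\tilde m$ among the markets which explain the observations, up to isomorphism.

If $G$, $\rho$ and $d$ are public, then the distinct loss coefficients fix the labels of the nodes. In this case $s_k$ and $a_k$ reveal both bid coefficients of every rival.

### 5.3 Small examples

For $N=2$ the identification can be carried out by hand. Write $w=w_{01}$, $s=s_1$ and $x=x_{10}$. Then (2) and (3) give the parametrization

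$$p=\frac{x(a_1+wx^2)}{s(1-x)},\qquad R=a_0+w(1-x)^2 .$$

The branch with $U=\{0\}$ corresponds to $x\to1$, where $R\to a_0$. The branches with $U=\{0,1\}$ correspond to $x\to\infty$, where

$$R=-sp\pm3\sqrt{-wsp}+a_0-a_1+\tfrac32w+O(p^{-1/2}).$$

These expansions determine $a_0$, $s$, $w$ and $a_1$ in turn. Without losses, by contrast, every connected network gives

$$R(p)=\sum_kd_k-\sum_{k\ge1}s_k(p-\alpha_k).$$

Next, take any market and replace a node $k\ge1$ by two copies. Give them the shares $\eta$ and $1-\eta$ of $s_k$, of $a_k$ and of each $w_{jk}$, where $0<\eta<1$. Assigning the price $\lambda_k$ to both copies solves (2), so the new market is equivalent to the old one. Hence the size restriction in statement 2 of Corollary 5.1 cannot be dropped. Exchanging the roles of the two markets shows that genericity cannot be dropped from Theorem 5.1.

Finally, let a node $k$ with an inactive generator be attached by a single line to a node $j$. The flow $y$ towards $k$ is then fixed by $y-\frac12\rho y^2=d_k$. The rest of the network sees only an additional demand $y+\frac12\rho y^2$ at $j$. Thus nodes with inactive generators can be invisible.

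We have not determined which parts of the network remain visible when some generators are inactive. Theorem 5.1 also leaves open whether a generic market can be equivalent to a nongeneric one with the same number of nodes and more lines. All results concern exact observations, and no error bound for noisy data is asserted.

## References

[1] J.R. Birge, A. Hortaçsu and J.M. Pavlin, Inverse optimization for the recovery of market structure from market outcomes: An application to the MISO electricity market, Operations Research 65 (2017), 837-855.

[2] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] L. Chiantini and C. Ciliberto, Weakly defective varieties, Transactions of the American Mathematical Society 354 (2002), 151-178.

[4] J.F. Escobar and A. Jofré, Monopolistic competition in electricity networks with resistance losses, Economic Theory 44 (2010), 101-121.

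[5] Exact incompressibility and an approximation lower bound for three-terminal power-law networks, preprint, arXiv:2612.22878, 2026.

[6] C. Fefferman, Reconstructing a neural net from its output, Revista Matemática Iberoamericana 10 (1994), 507-555.

[7] R. Henrion, J. Outrata and T. Surowiec, Strong stationary solutions to equilibrium problems with equilibrium constraints with applications to an electricity spot market model, WIAS Preprint No. 1396, Berlin.

[8] B. Heymann and A. Jofré, Optimal auctions for networked markets with externalities, arXiv:1907.10080, 2019.

[9] V. Kekatos, G.B. Giannakis and R. Baldick, Grid topology identification using electricity prices, arXiv:1312.0516, 2013.

[10] S. Lang, Algebra, 3rd edition, Springer, New York, 2002.

[11] A. van der Schaft, B. Besselink and A.-M. Huijzer, Kron reduction of nonlinear networks, IEEE Control Systems Letters 8 (2024).

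[12] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, Journal of Nonlinear Science 12 (2002), 553-583.

[13] R. Vizuete and J.M. Hendrickx, Nonlinear network identifiability: The static case, arXiv:2309.06854, 2023.

[14] R.J. Walker, Algebraic Curves, Princeton University Press, Princeton, 1950.

[15] Y. Yuan, S. Low, O. Ardakanian and C. Tomlin, Inverse power flow problem, arXiv:1610.06631, revised 2023.
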